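\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newenvironment{proof}{\noindent{\it Proof:}}{\hfill$\Box$\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Vd}{V^{\mathrm{des}}}
\newcommand{\Vi}{V^{\mathrm{int}}}

\title{Private Information Retrieval with Eavesdroppers from\\
Non-Colluding Servers with Transitive Storage Codes:\\
Capacity and Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-round private information retrieval (PIR) from $N$ non-colluding servers that store $K\ge2$ messages, each encoded separately by a linear $[N,M]$ code with $M<N$. An eavesdropper hears the queries and answers of any $E$ servers, $1\le E<N$, and must learn nothing about the messages. The servers share common randomness. For every transitive storage code, including all MDS, cyclic and Reed--Muller codes, we prove that the capacity is
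\[
C=\Big(1-\frac EN\Big)\Big(1+\frac{\mu}{N}\Big(1+\frac MN+\cdots+\Big(\frac MN\Big)^{K-2}\Big)\Big)^{-1},
\]
where $\mu$ is the number of generalized Hamming weights of the code that are at most $N-E$. The least amount of common randomness is $E/(NC)$ per message symbol. Hiding the undesired messages from the user as well does not lower the capacity.

We also show that one tapped server can force exponentially long messages. If the code is doubly transitive and $\mu\ge1$, then every zero-error scheme of rate exactly $C$ has message length $\Omega\big((N/\gcd(N,M))^K\big)$, even if its answers are nonlinear and of variable length. This order is attained. For MDS codes over large prime fields with $E<M$, we find all the message lengths at which the capacity is attained with zero error. Without the eavesdropper, a length independent of $K$ is known to suffice for MDS codes.
\end{abstract}

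\section{Introduction}
In private information retrieval (PIR)~\cite{CKGS}, a user downloads one of $K$ messages from $N$ servers while hiding from each server which message it wants. The capacity is the largest number of desired symbols obtained per downloaded symbol. Sun and Jafar found it for replicated storage~\cite{SJ}, and showed that it is $\frac{1-T/N}{1-(T/N)^K}$ when any $T<N$ servers may collude~\cite{SJT}. Four later lines of work bear on this paper: eavesdroppers, coded storage, symmetric PIR and message length.

We begin with eavesdroppers. Wang and Skoglund~\cite{WS} bounded the capacity when the communication with any $E$ servers must reveal nothing about the messages. Wang, Sun and Skoglund~\cite{WSS} then determined it. For replicated storage it is $1-E/N$ when $E\ge T$, and
\begin{equation}\label{eq:source}
\frac{1-T/N}{1-\big(\frac{T-E}{N-E}\big)^K}\qquad\text{when } E<T<N.
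\end{equation}
They asked whether coded storage interacts with the eavesdropper in a similar way. Other eavesdropping models, also with replicated storage, are treated in~\cite{BUw,CLK}.

The second line is coded storage with non-colluding servers and no eavesdropper. For an $[N,M]$ MDS code, Banawan and Ulukus~\cite{BU} proved that the capacity is $\frac{1-M/N}{1-(M/N)^K}$. Many other codes, transitive codes among them, have this same capacity~\cite{KLRG,LKRG,FGH}. The dimension $M$ thus plays the role of $T$, and for these codes no other parameter matters. One might therefore expect the answer to the question in~\cite{WSS} to be~\eqref{eq:source} with $T=M$.

The third line is symmetric PIR (SPIR), in which the user may learn nothing about the undesired messages. With MDS coded messages and similarly coded randomness, its capacity is $1-M/N$~\cite{WSs}. In the work closest to ours, Wang, Sun and Skoglund~\cite{WSSm} showed that replicating the randomness raises it to
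$(1-\frac1N)\big(1+\frac{M-1}{N}(1+\frac MN+\cdots+(\frac MN)^{K-2})\big)^{-1}$.
A zero-error SPIR scheme is secure against one tapped server. Hence, for MDS codes and $E=1$, the achievable rate in our Theorem~\ref{thm:cap} is already due to~\cite{WSSm}, as is the idea that replicated randomness helps coded servers.

The last line concerns the message length needed to attain capacity with MDS storage and no eavesdropper. Xu and Zhang~\cite{XZ} found the minimum to be $M(N/\gcd(N,M))^{K-1}$ for linear schemes whose answer lengths are fixed. Zhou, Tian, Sun and Liu~\cite{ZTSL} showed that $\mathrm{lcm}(N-M,M)$ suffices once answer lengths may depend on the queries.

Our first result answers the question of~\cite{WSS} for non-colluding servers and every transitive linear storage code, for all $K\ge 2$ and $1\le E<N$. The guess above fails in two ways. For MDS codes with $E<M$, the capacity is strictly larger than~\eqref{eq:source} with $T=M$. Moreover, transitive codes of the same length and dimension are no longer equivalent. The capacity depends on Wei's weight hierarchy~\cite{Wei}, and the capacities for the various $E$ determine that hierarchy.

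Our second result is a lower bound on the message length. For doubly transitive codes of minimum distance at most $N-E$, a zero-error scheme at capacity must have uniform answers whose entropy does not depend on the query. This rules out the savings of~\cite{ZTSL} and gives an exponential bound, with no assumption of linearity or of fixed answer lengths.

\subsection{Notations}
We write $[1:N]=\{1,\dots,N\}$ and $X_\cA=(X_n)_{n\in\cA}$. Logarithms and entropies are to base $q$. For a subspace $Z$ of $V=V_1\oplus\cdots\oplus V_N$, its projection to $V_\cA=\bigoplus_{n\in\cA}V_n$ is $Z_\cA$.

Let $\cC\subset\F_q^N$ be a linear code of dimension $M$, whose generator matrix has columns $g_1,\dots,g_N$. Let $r(\cA)$ be the rank of the columns in $\cA$. An \emph{information set} is a set $\cB$ with $|\cB|=r(\cB)=M$. Let $\Gamma$ be the group of permutations of $[1:N]$ that preserve $r$. We call $\cC$ \emph{transitive} or \emph{doubly transitive} if $\Gamma$ is. Cyclic codes are transitive. Reed--Muller codes are doubly transitive, and so are all MDS codes, for which $\Gamma$ is the full symmetric group.

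The generalized Hamming weight $d_j$ is the least support size of a $j$-dimensional subcode, and $d_1<\cdots<d_M$ is the \emph{weight hierarchy}. The codewords that vanish on a set $\cE$ form a subcode of dimension $M-r(\cE)$. Therefore
\begin{equation}\label{eq:mu}
\mu\triangleq\big|\{j:d_j\le N-E\}\big|=\max_{|\cE|=E}\big(M-r(\cE)\big)\ \ge\ M-E.
\end{equation}
Finally, we put
\[
\beta=\frac MN=\frac{M_0}{N_0}\ \text{ in lowest terms},\qquad \Phi=1+\beta+\cdots+\beta^{K-2}.
\]

\section{Problem Setup}
The model is that of~\cite{WSS}, with $T=1$ and with the storage of~\cite{BU}. Throughout, $K\ge2$, $1\le M<N$ and $1\le E<N$, and all random variables take finitely many values.

The messages $W=(W_1,\dots,W_K)$ are independent uniform $\lambda\times M$ matrices over $\F_q$, so each has length $L=\lambda M$. Server $n$ stores $Y_n=(W_1g_n,\dots,W_Kg_n)$. Every server also holds a common random variable $S$, independent of $W$, and we set $\rho=H(S)/L$.

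To retrieve $W_k$, the user draws queries $Q^{[k]}=Q^{[k]}_{[1:N]}$ independently of $(W,S)$. The answer $A_n^{[k]}$ of Server $n$ is a fixed function of $(Q_n^{[k]},Y_n,S)$. We write $A^{[k]}=A^{[k]}_{[1:N]}$. The requirements are as follows.
\begin{align*}
&\text{[Privacy]} && \text{for each $n$, the law of $Q_n^{[k]}$ does not depend on $k$;}\\
&\text{[$E$-security]} && I(W;A_\cE^{[k]},Q_\cE^{[k]})=0\ \text{ for all $k$ and all $\cE$ with $|\cE|=E$;}\\
&\text{[Correctness]} && H(W_k\mid A^{[k]},Q^{[k]})\le\delta\ \text{ for all $k$.}
\end{align*}
Here $\delta=0$ for a zero-error scheme. By Fano's inequality, $\delta=o(L)$ for a sequence of schemes with $L\to\infty$ and vanishing error probability. We will also consider the optional requirement
\[
\text{[Data privacy]}\qquad I(W;A^{[k]},Q^{[k]}\mid W_k)=0\ \text{ for all $k$}.
\]

The download is $D=\sum_n H(A_n^{[k]}\mid Q_n^{[k]})$, which does not depend on $k$, and the rate is $R=L/D$. The capacity is the supremum of the rates achievable with vanishing error. This $D$ is at most the quantity $\sum_nH(A_n^{[k]})$ used in~\cite{WSS}, and at most the expected answer length used in~\cite{ZTSL}. In our schemes all three agree, so the results hold under each definition.

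\section{Main Result}
\begin{theorem}\label{thm:cap}
If the storage code is transitive, the capacity is
\begin{equation}\label{eq:cap}
C=\frac{N-E}{N+\mu\Phi}.
\end{equation}
It is attained by a zero-error linear scheme with $\rho=\frac{E}{NC}$. Every sequence of schemes with vanishing error, whatever its rate, has $\liminf\rho\ge\frac{E}{NC}$. If data privacy is also required, the same statements hold with $\frac1C-1$ in place of $\frac{E}{NC}$.
\end{theorem}

For a message length $L=\lambda M$, define
\begin{equation}\label{eq:ux}
u=\frac{L\Phi}{N},\qquad x=\frac{L}{NC}=\frac{L+\mu u}{N-E}.
\end{equation}

\begin{theorem}\label{thm:len}
Let the storage code be doubly transitive, let $\mu\ge1$, and let $q=p^e$ with $p$ prime.
\begin{enumerate}
\item[(a)] If a zero-error scheme of message length $L=\lambda M$ has rate $C$, then $N_0^{K-1}$ divides $e\lambda$ and $ex$ is an integer. In particular, $L\ge MN_0^{K-1}/e$.
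\item[(b)] For a fixed code and a fixed $E$, the least message length of such a scheme is $\Theta(N_0^K)$.
\item[(c)] Suppose that the code is MDS and $q$ is a prime larger than $\binom NE$. Then such a scheme exists if and only if $N_0^{K-1}$ divides $\lambda$ and $x$ is an integer.
\end{enumerate}
\end{theorem}

We record some consequences.

\begin{observation}
For an MDS code with $E<M$ we have $\mu=M-E$, and \eqref{eq:cap} becomes
\[
C=\frac{1-\beta}{1-\tau\beta^{K-1}},\qquad \tau=\frac{M-E}{N-E}<\beta.
\]
Without an eavesdropper, both MDS storage and $M$-collusion give $(1-\beta)/(1-\beta^K)$. Under collusion, the eavesdropper turns all $K$ factors of $\beta^K$ into $\tau$, by~\eqref{eq:source}. Under coded storage it changes only one of them.
\end{observation}

\begin{observation}
As in~\cite{WSS}, there are two regimes. The capacity equals $1-E/N$ when $E>N-d_1$, and it decreases strictly with $K$ otherwise. The boundary is set by the minimum distance. For $M=1$ we recover the case $T=1$ of~\cite{WSS}.
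\end{observation}

\begin{observation}
A transitive code has $d_M=N$, so the capacities for $E=1,\dots,N-1$ determine its weight hierarchy. Among transitive $[N,M]$ codes, an MDS code is optimal for every $E$. The following three $[8,4]$ codes all have capacity $2/3$ for $K=2$ when there is no eavesdropper. With an eavesdropper they differ.
\end{observation}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|ccccccc|}
\hline
Code & Hierarchy & $E=1$&$2$&$3$&$4$&$5$&$6$&$7$\\
\hline
MDS & $5,6,7,8$ & $\frac7{11}$&$\frac6{10}$&$\frac59$&$\frac48$&$\frac38$&$\frac28$&$\frac18$\\
Reed--Muller & $4,6,7,8$ & $\frac7{11}$&$\frac6{10}$&$\frac59$&$\frac49$&$\frac38$&$\frac28$&$\frac18$\\
Each symbol stored twice & $2,4,6,8$ & $\frac7{11}$&$\frac6{11}$&$\frac5{10}$&$\frac4{10}$&$\frac39$&$\frac29$&$\frac18$\\
\hline
\end{tabular}
\end{center}

\begin{observation}
As $K\to\infty$, the capacity tends to $(1-\beta)\frac{N-E}{N-M+\mu}$. This equals the limit $1-\beta$ of the problem without an eavesdropper exactly when every $E$ columns are independent, that is, when $E$ is smaller than the dual distance.
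\end{observation}

\begin{observation}
With colluding replicated servers, data privacy costs no rate only when $E\ge T$~\cite{WSS}. Here it costs no rate for any $E\ge1$. Its price is $\mu\Phi/N$ further symbols of common randomness per message symbol.
\end{observation}

\begin{observation}
Take a $[3,2]$ MDS code over a prime field with $q\ge5$. Without an eavesdropper, the capacity is attained at $L=2$~\cite{ZTSL}. With $E=1$, it is attained with zero error exactly when $L$ is a multiple of $2\cdot3^{K-1}$. The hypothesis $\mu\ge1$ in Theorem~\ref{thm:len} is needed: for $M=1$ and large $q$, the scheme in~\cite{WSS} has $L=N-E$.
\end{observation}

\section{Achievability}\label{sec:ach}
We start from a PIR scheme that ignores the eavesdropper. Its answers are a desired signal plus interference from a known subspace. Noise in that subspace costs nothing, since the user removes it together with the interference. We pad the answers with zeros to make room for the remaining noise that security requires. The resulting noise space depends on the desired index, and a random change of basis hides this dependence from each server.

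\subsection{A first example: $K=2$, $N=3$, $M=2$, $E=1$}
Let $q$ be odd, let $\cC=\{c:c_1+c_2+c_3=0\}$, and let $\lambda=3$. The user privately permutes the rows of each message. Write $a_{in}$ and $b_{in}$ for the symbols that Server $n$ stores from row $i$ of $W_1$ and of $W_2$. Let $S$ be uniform in $\F_q^4$, and put $(z_1,\dots,z_4)^{\mathsf T}=US$, where the user chooses $U$ uniformly among the invertible matrices. To retrieve $W_1$, the user asks for the following symbols.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Server 1 & Server 2 & Server 3\\
\hline
$a_{11}+z_3$ & $a_{12}+z_3$ & $a_{23}+z_4$\\
$a_{21}+z_4$ & $b_{12}+z_1$ & $b_{23}-2z_2$\\
$b_{11}+z_1$ & $a_{32}+b_{22}+z_2$ & $a_{33}+b_{13}-2z_1$\\
$b_{21}+z_2$ & $z_4$ & $z_3$\\
\hline
\end{tabular}
\end{center}
The three entries that contain $z_1$ add up to $a_{33}$, and those that contain $z_2$ add up to $a_{32}$. The user reads $z_3$ and $z_4$ directly, and so obtains two symbols of every row of $W_1$. Each server receives its four masks only as linear forms in $S$, and these form a uniform invertible matrix. Its answer is therefore uniform, and it cannot tell which masks follow the interference. The rate is $6/12$, whereas~\eqref{eq:source} with $T=2$ gives $4/9$.

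\subsection{General parameters $K,N,M,E$}
We work over an extension $\F=\F_{q^f}$ with $|\F|>\binom NE$. Viewing $f$ rows of a message as one row over $\F$ changes neither the storage rule nor the function $r$. In this subsection $\lambda$, $L$, $u$ and $x$ count symbols of $\F$.

\subsubsection{The numbers of symbols}
Call a vector in $\mathbb Z^N$ \emph{$s$-decomposable} if it is the sum of the indicator vectors of $s$ information sets. Put
\[
I_j=\frac LN\beta^{K-j}(1-\beta)^{j-1}\quad(1\le j\le K),\qquad s_j=I_j+I_{j+1}=\frac{I_j}{\beta}\quad(1\le j<K).
\]
The binomial theorem gives
\begin{equation}\label{eq:sums}
\sum_{j=1}^{K}\binom{K-1}{j-1}I_j=\sum_{j=1}^{K-1}\binom{K-2}{j-1}s_j=\frac LN,\qquad \sum_{j=1}^{K-1}\binom{K-1}{j}s_j=u.
\end{equation}
If $N_0^{K-1}$ divides $\lambda$, then $s_j=\lambda M_0^{K-j}(N_0-M_0)^{j-1}/N_0^{K-1}$ is an integer, and so are $L/N$ and $u$.

\begin{lemma}\label{lem:num}
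Suppose that either
\begin{enumerate}
\item[(i)] the code is transitive and $\lambda=(N-E)\,|\Gamma|\,N_0^{K-1}$, or
\item[(ii)] the code is MDS, $N_0^{K-1}$ divides $\lambda$, and $x$ is an integer.
\end{enumerate}
Then $x$ is an integer and $(L/N,\dots,L/N)$ is $\lambda$-decomposable. Moreover, there are nonnegative integers $I_{n,j}=I_j+(-1)^{j-1}\epsilon_n$ such that $(I_{n,j})_n$ is $s_j$-decomposable for each $j<K$, and $u+I_{n,1}\le x$ for each $n$.
\end{lemma}
\begin{proof}
In case (i), $L$ and $u$ are multiples of $N-E$, so $x$ is an integer. The $|\Gamma|$ images of one information set under $\Gamma$ cover every server $\beta|\Gamma|$ times. Since $\lambda$ and all $s_j$ are multiples of $|\Gamma|$, both decomposability claims hold with $\epsilon_n=0$.

In case (ii), choose $I_{n,1}\in\{\lfloor I_1\rfloor,\lceil I_1\rceil\}$ with sum $NI_1=Ms_1$. Then $|\epsilon_n|<1$ and $\sum_n\epsilon_n=0$. The identity $I_{n,j}+I_{n,j+1}=s_j$ shows that every $I_{n,j}$ is an integer. It exceeds $-1$, so it is nonnegative. Thus, for $j<K$, the vector $(I_{n,j})_n$ has entries in $[0,s_j]$ and sum $Ms_j$. For an MDS code, any integer vector with entries in $[0,s]$ and sum $Ms$ is $s$-decomposable: list the servers in order, with the given multiplicities, and deal the list cyclically into $s$ sets. This also applies to $(L/N,\dots,L/N)$ with $s=\lambda$.

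In both cases, \eqref{eq:mu} and \eqref{eq:ux} give
\[
(N-E)(x-u)=L-(N-E-\mu)u\ \ge\ L-(N-M)u=L\beta^{K-1}=NI_1 .
\]
Since $x-u$ is an integer, $x-u\ge\lceil I_1\rceil\ge I_{n,1}$.
\end{proof}

\subsubsection{The answers before masking}
This step is the construction of~\cite{BU,KLRG}, with unequal numbers of symbols per server as in~\cite{XZ}. We describe it because we need its interference space.

Server $n$ has $x$ answer slots, in a fixed order. For each nonempty $\cK\subseteq[1:K]$, exactly $I_{n,|\cK|}$ slots have \emph{type} $\cK$. Such a slot holds a sum of one stored symbol from each message in $\cK$. By~\eqref{eq:sums} these slots number $u+I_{n,1}\le x$. The other slots hold $0$.

Let $\theta$ be the desired index. The user permutes the rows of each message, uniformly and independently, and fills the slots as follows.

\medskip\noindent{\bf Undesired symbols.}
Take a nonempty $\cK$ with $\theta\notin\cK$, and let $j=|\cK|$. Decompose $(I_{n,j})_n$ into $s_j$ information sets. For each such set $\cB$, add together one unused row from every message in $\cK$, and let $c$ be the codeword of the sum. Server $n$ places $c_n$ in a slot of type $\cK$ if $n\in\cB$, and in a slot of type $\cK\cup\{\theta\}$ otherwise. As $I_{n,j}+I_{n,j+1}=s_j$, each slot of these two types is used once. By~\eqref{eq:sums}, there are $u$ such codewords in all, and they use $L/N\le\lambda$ rows of each undesired message.

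\medskip\noindent{\bf Desired symbols.}
Each server has $\sum_j\binom{K-1}{j-1}I_{n,j}=L/N$ slots whose type contains $\theta$, because the terms in $\epsilon_n$ cancel. Decompose $(L/N,\dots,L/N)$ into information sets $\cB_1,\dots,\cB_\lambda$. Each server in $\cB_i$ adds its symbol of row $i$ of $W_\theta$ to one of these slots, using each slot once.

\medskip
Let $V=\bigoplus_nV_n$ with $V_n=\F^x$. The vector of unmasked answers is $v^{\rm des}+v^{\rm int}$. The first term is an injective linear function of $W_\theta$, since each row is read on an information set. Its range $\Vd$ has dimension $L$. The second term lies in a subspace $\Vi$, which is a direct sum of $u$ copies of the storage code placed on disjoint slots. Hence
\begin{equation}\label{eq:int}
\dim\Vi=Mu,\qquad \dim\Vi_\cE=r(\cE)\,u\ge(M-\mu)u\quad\text{for }|\cE|=E.
\end{equation}
Every vector of $\Vd$ vanishes on an information set of each of these copies, so $\Vd\cap\Vi=0$. Both subspaces depend on $\theta$, but not on the row permutations.

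\subsubsection{Design of the noise}
\begin{lemma}\label{lem:noise}
There is a subspace $Z\supseteq\Vi$ with $V=\Vd\oplus Z$ and $Z_\cE=V_\cE$ whenever $|\cE|=E$. There is also a linear map $\Psi:\F^{Ex}\to Z$ whose projection to each such $V_\cE$ is bijective.
\end{lemma}
\begin{proof}
A finite-dimensional space over $\F$ is not a union of $|\F|$ or fewer proper subspaces, and $|\F|\ge\binom NE+1$. Start with $Z=\Vi$. While $\Vd+Z\ne V$, add to $Z$ a vector that lies outside $\Vd+Z$, and whose projection lies outside $Z_\cE$ for every $\cE$ with $Z_\cE\neq V_\cE$. By~\eqref{eq:ux}, the number of steps is
\[
Nx-L-Mu=Ex-(M-\mu)u .
\]
By~\eqref{eq:int}, this is at least the codimension of $\Vi_\cE$ in $V_\cE$. So $Z_\cE=V_\cE$ at the end.

Next choose the $Ex$ columns of $\Psi$ in $Z$ one at a time, so that each is independent of the earlier ones in every projection $V_\cE$. Since $Z_\cE=V_\cE$, each choice has to avoid only $\binom NE$ proper subspaces of $Z$.
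\end{proof}

Let $S$ be uniform in $\F^{Ex}$, and let $\Psi_n$ be the block of $x$ rows of $\Psi$ that belongs to Server $n$. The user draws a uniform invertible matrix $U$, independently of the row permutations. The query to Server $n$ consists of the row indices for its slots and the matrix $\Psi_nU$. The answers are
\[
A=v^{\rm des}+v^{\rm int}+\Psi US .
\]

\noindent{\bf Correctness:} The last two terms lie in $Z$. Projecting along $Z$ gives $v^{\rm des}$, and hence $W_\theta$.

\medskip\noindent{\bf $E$-security:} For any fixed messages and queries, $A_\cE$ is uniform on $V_\cE$ by Lemma~\ref{lem:noise}.

\medskip\noindent{\bf Privacy:} The slot types do not depend on $\theta$. At one server, the row indices of a message are distinct, so after the permutation they form a uniform tuple of $L/N$ distinct indices. The block $\Psi_n$ has full row rank, because $n$ belongs to some set of size $E$. Thus $\Psi_nU$ is uniform among the matrices of full row rank. The $K$ tuples and this matrix are independent, so the law of the query does not depend on $\theta$.

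\medskip\noindent{\bf Rate and randomness:} We have $R=L/(Nx)=C$ and $\rho=Ex/L=E/(NC)$.

\medskip\noindent{\bf Data privacy:} Replace $\Psi$ by a bijection $\F^{Nx-L}\to Z$, and enlarge $S$ and $U$ to match. The arguments for correctness, security and privacy still apply. Now $A$ is uniform on $v^{\rm des}+Z$, whatever the undesired messages are. The rate is still $C$, and $\rho=1/C-1$.

\medskip
Case (i) of Lemma~\ref{lem:num} proves the achievability claims of Theorem~\ref{thm:cap}. The message length is $fM(N-E)|\Gamma|N_0^{K-1}$ symbols of $\F_q$, with $f$ independent of $K$, which is the upper bound in Theorem~\ref{thm:len}(b). Case (ii) with $f=1$ proves sufficiency in Theorem~\ref{thm:len}(c).

\section{Converse for the Rate and the Common Randomness}
In this section the code is transitive and the scheme is arbitrary. The queries are independent of $(W,S)$. Hence the law of $(A^{[k]}_\cA,W,S)$ given $Q^{[k]}$ depends only on the value of $Q^{[k]}_\cA$, and not otherwise on $k$ (compare~\cite[Lemma 1]{WSS}). We use three facts.
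\begin{enumerate}
\item[(F1)] By privacy, $h_n(j)\triangleq H(A_n^{[k]}\mid W_{[1:j]},S,Q^{[k]})$ does not depend on $k$.
\item[(F2)] By security, if $|\cE|=E$, then $A_\cE^{[k]}$ is independent of $W$ given any possible value of $Q^{[k]}$.
\item[(F3)] If $r(\cA\cup\cJ)=r(\cA)+|\cJ|$, then $Y_\cA$ and the answers $A_n^{[k]}$, $n\in\cJ$, are mutually independent given $S$, $Q^{[k]}$ and any set of messages.
\end{enumerate}
Fact (F3) holds because the remaining messages are uniform, so that $Y_\cA$ and the $Y_n$, $n\in\cJ$, are conditionally independent.

The first lemma is the recursion of~\cite{BU,LKRG}, applied with $S$ given.

\begin{lemma}\label{lem:rec}
$\sum_nh_n(1)\ge\Phi\,(L-\delta)$.
\end{lemma}
\begin{proof}
Let $1\le j<K$, write $(A,Q)=(A^{[j+1]},Q^{[j+1]})$, and let $\cB$ be an information set. By (F1), correctness and (F3), in that order,
\begin{align*}
\sum_nh_n(j)&\ge H(A\mid W_{[1:j]},S,Q)\\
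&\ge L-\delta+H(A\mid W_{[1:j+1]},S,Q)\\
&\ge L-\delta+\sum_{n\in\cB}h_n(j+1).
\end{align*}
Average over the sets $\gamma\cB$, $\gamma\in\Gamma$. Each server lies in a fraction $\beta$ of them, so
$\sum_nh_n(j)\ge L-\delta+\beta\sum_nh_n(j+1)$. Iterating from $h_n(K)=0$ gives the claim.
\end{proof}

The second lemma brings in the eavesdropper, who taps a set of least rank. By~\eqref{eq:mu} we can fix disjoint sets $\cE_0$ and $\cJ_0$ with
\[
|\cE_0|=E,\qquad|\cJ_0|=\mu,\qquad r(\cE_0\cup\cJ_0)=r(\cE_0)+\mu=M .
\]

\begin{lemma}\label{lem:main}
For every $k$, $H(A^{[k]}\mid Q^{[k]})\ge(L-\delta)/C$, where $C$ is given by~\eqref{eq:cap}.
\end{lemma}
\begin{proof}
Relabel the messages so that $k=1$, and drop the superscript. Let $(\cE,\cJ)=(\gamma\cE_0,\gamma\cJ_0)$ with $\gamma\in\Gamma$. Correctness and (F2) give
\begin{equation}\label{eq:split}
H(A\mid Q)\ge L-\delta+H(A\mid W_1,Q)=L-\delta+H(A_\cE\mid Q)+H(A\mid A_\cE,W_1,Q).
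\end{equation}
Since $A_\cE$ is a function of $(Y_\cE,S,Q)$,
\begin{equation}\label{eq:chain}
H(A\mid A_\cE,W_1,Q)\ \ge\ H(A_\cJ\mid A_\cE,W_1,Q)\ \ge\ H(A_\cJ\mid Y_\cE,S,W_1,Q)=\sum_{n\in\cJ}h_n(1),
\end{equation}
where the equality is (F3). Now average over $\gamma$. Each server lies in $\cE$ with probability $E/N$ and in $\cJ$ with probability $\mu/N$. By Shearer's inequality~\cite{CGFS}, the average of $H(A_\cE\mid Q)$ is therefore at least $\frac ENH(A\mid Q)$. With Lemma~\ref{lem:rec} we obtain
\[
\Big(1-\frac EN\Big)H(A\mid Q)\ge(L-\delta)\Big(1+\frac{\mu\Phi}{N}\Big),
\]
which is the claim.
\end{proof}

\subsection{The proof of $R\le C$}
By Lemma~\ref{lem:main}, $D\ge H(A^{[1]}\mid Q^{[1]})\ge(L-\delta)/C$. As $\delta=o(L)$, no rate above $C$ is achievable.

\subsection{The proof of the bounds on $\rho$}
We argue as in~\cite{WSS}, with $k=1$. The answers are determined by $(W,S,Q)$. So by (F2), for every $\cE$ of size $E$,
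\[
H(S)\ge H(A\mid W,Q)\ge H(A_\cE\mid W,Q)=H(A_\cE\mid Q).
\]
Averaging over $\cE$ and using Lemma~\ref{lem:main} gives $H(S)\ge\frac{E}{NC}(L-\delta)$. Under data privacy,
\[
H(S)\ge H(A\mid W,Q)=H(A\mid W_1,Q)\ge H(A\mid Q)-L\ge\frac{L-\delta}{C}-L.
\]
Dividing by $L$ completes the proof of Theorem~\ref{thm:cap}.

\section{Converse for the Message Length}
In this section the code is doubly transitive, $\mu\ge1$, and the scheme has zero error and rate exactly $C$. We first turn equality in Lemma~\ref{lem:main} into an identity that holds for every outcome.

\begin{lemma}\label{lem:unif}
Fix $k$ and a possible value of $Q^{[k]}$, and condition on this value. There is a number $\xi$ such that every answer $A_n$ is uniform on a set of size $q^\xi$. Given any possible value of $(W_k,S)$ as well, every $A_n$ is uniform on a set of size $q^\eta$, where $\mu\eta=(N-E)\xi-L$.
\end{lemma}
\begin{proof}
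Relabel so that $k=1$. Since $D=L/C$ and $\delta=0$, we have $D=H(A\mid Q)=L/C$. Thus the $N$ answers are independent given $Q$. Also, both inequalities in~\eqref{eq:chain} are equalities for every $\gamma$, since otherwise Lemma~\ref{lem:main} would be strict. The first equality says that $(A_\cE,A_\cJ,W_1,Q)$ determines $A$. The second says that $A_\cJ$ is independent of $(Y_\cE,S)$ given $(A_\cE,W_1,Q)$.

From now on all probabilities are conditional on the fixed query. Take an outcome of positive probability, and evaluate at this outcome the quantities
\[
\xi_n=-\log P(A_n),\qquad \eta_n=-\log P(A_n\mid W_1,S).
\]
The message $W_1$ is uniform and is a function of $A$, so
\[
P(A\mid W_1)=q^LP(A)=q^L\prod_nP(A_n).
\]
On the other hand, the two equalities above, followed by (F2) and (F3), give
\[
P(A\mid W_1)=P(A_\cE\mid W_1)\,P(A_\cJ\mid Y_\cE,S,W_1)=\prod_{n\in\cE}P(A_n)\prod_{n\in\cJ}P(A_n\mid W_1,S).
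\]
Write $\sigma=\sum_n\xi_n$ and $\sigma'=\sum_n\eta_n$. Comparing the two expressions,
\begin{equation}\label{eq:point}
\sum_{n\in\gamma\cE_0}\xi_n+\sum_{n\in\gamma\cJ_0}\eta_n=\sigma-L\qquad\text{for every }\gamma\in\Gamma .
\end{equation}

Some server lies outside $\cE_0\cup\cJ_0$. Otherwise, a column in the nonempty set $\cJ_0$ would lie outside the span of all the other columns. By transitivity every column would do so, contradicting $M<N$.

Fix servers $i$ and $n$, and average~\eqref{eq:point} over those $\gamma$ with $\gamma(i)=n$. By double transitivity, the image of any other server is uniform on $[1:N]\setminus\{n\}$. Taking first $i\notin\cE_0\cup\cJ_0$ and then $i\in\cE_0$, we get
\begin{align}
E(\sigma-\xi_n)+\mu(\sigma'-\eta_n)&=(N-1)(\sigma-L),\label{eq:av1}\\
(N-1)\xi_n+(E-1)(\sigma-\xi_n)+\mu(\sigma'-\eta_n)&=(N-1)(\sigma-L).\label{eq:av2}
\end{align}
Subtracting gives $N\xi_n=\sigma$, so the $\xi_n$ have a common value $\xi$. As $\mu\ge1$, \eqref{eq:av1} shows that the $\eta_n$ have a common value $\eta$. Then~\eqref{eq:point} reads $\mu\eta=(N-E)\xi-L$.

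Finally, $\xi_1$ and $\xi_2$ are functions of the independent variables $A_1$ and $A_2$, and they are always equal. So $\xi$ does not depend on the outcome, and neither does $\eta$. This is the asserted uniformity.
\end{proof}

The number $\xi$ might still vary with the query. The next lemma excludes this, using the fact that every server can compute $\xi$.

\begin{lemma}\label{lem:const}
For every $k$ and every possible query, $\xi=x$ and $\eta=u$.
\end{lemma}
\begin{proof}
Let $\varphi_n(t)$ be the entropy of the answer of Server $n$ to the query $t$. This function does not depend on $k$. By Lemma~\ref{lem:unif}, $\xi=\varphi_n(Q_n^{[k]})$ for all $n$ and $k$. By privacy, the law of $\xi$ is the same for all $k$.

Take a possible value $\xi_0$, and condition each query distribution on $\xi=\xi_0$. For each $n$, this conditions $Q_n^{[k]}$ on the event $\varphi_n(Q_n^{[k]})=\xi_0$, so privacy is preserved. Zero error and security hold for each query separately, the latter by (F2), so they are preserved too. The new scheme has download $N\xi_0$, and Lemma~\ref{lem:main} gives $N\xi_0\ge L/C=Nx$. But the mean of $N\xi$ in the original scheme is $D=Nx$. Hence $\xi=x$ always, and $\eta=u$ by~\eqref{eq:ux}.
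\end{proof}

\subsection{The proof of Theorem~\ref{thm:len}}
By Lemmas~\ref{lem:unif} and~\ref{lem:const}, $p^{ex}$ and $p^{eu}$ are sizes of finite sets. The exponents are rational and $p$ is prime, so $ex$ and $eu$ are integers. Now
\[
eu=\frac{e\lambda}{N_0^{K-1}}\cdot M_0\sum_{i=0}^{K-2}M_0^{\,i}N_0^{K-2-i}.
\]
The second factor is congruent to $M_0^{K-1}$ modulo $N_0$, so it is coprime to $N_0$. Therefore $N_0^{K-1}$ divides $e\lambda$. This proves (a), and with it the lower bound in (b) and necessity in (c). The other halves of (b) and (c) were proved in Section~\ref{sec:ach}.

\section{Conclusions}
For non-colluding servers with a transitive linear storage code, we have found the capacity of PIR with an eavesdropper and the least common randomness, with and without data privacy. Both are given by the weight hierarchy of the code. The eavesdropper separates MDS storage from collusion, although the two have the same capacity formula in its absence. For doubly transitive codes with $\mu\ge1$, it also forces exponentially long messages on every zero-error scheme at capacity.

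Three questions remain open. The first is the capacity for codes that are not transitive, where the averaging in Lemmas~\ref{lem:rec} and~\ref{lem:main} is not available in general. The second is the capacity when coded servers also collude, since more than $E$ colluding servers could detect how our noise is aligned. The third is the message length needed to come within a given distance of capacity, since Theorem~\ref{thm:len} concerns only exact attainment.

\end{document}
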